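\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ACF}{\mathrm{ACF}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Ctx}{\mathrm{Ctx}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Com}{\mathbb{C}}
\newcommand{\tup}[1]{\overline{#1}}
\newcommand{\subst}[2]{[\tup{#1}\backslash\tup{#2}]}
\newcommand{\impl}{\rightarrow}

\title{Least First-order Solutions of Multi-affine Horn\\
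Formula Equations over Algebraically Closed Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A valid Horn formula equation has a least solution in fixed-point logic, but it may have
no first-order solution. We prove a fixed-point theorem within first-order logic for
multi-affine Horn formula equations, in which recursion is unguarded and affine in each
recursive atom. Over an algebraically closed field, the definite clauses of such an equation
have a least solution among all first-order definable relations, and this solution is
computable. Hence first-order solvability is decidable, although in characteristic zero
validity is not. In particular, it is decidable whether a quantifier-free specification of an
unguarded affine program, possibly recursive, can be proved from the field axioms with
first-order assertions of any shape. In positive characteristic, validity and solvability
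of multi-affine equations coincide over algebraically closed fields. In characteristic zero,
solvability becomes undecidable if recursion may use equality guards or quadratic terms.
\end{abstract}

\section{Introduction}

A proof that a program is correct usually consists of finitely many formulas, such as loop
invariants and procedure summaries, which satisfy a set of constrained Horn
clauses~\cite{BGMR15}. Hetzl and Kloibhofer~\cite{HK21} study such clause sets as
\emph{Horn formula equations}. They show that a valid Horn formula equation has a least
solution in FO[LFP], first-order logic with least fixed points. Their primary interest,
however, is in \emph{solvability}: the existence of a solution in first-order logic itself.
This is stronger than validity. Validity says that the program is correct, whereas
solvability says that it can be proved correct in the given assertion language.

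Decision procedures for solvability are typically obtained by restricting the shape of
the solution. The classical test case is that of affine programs, which have affine
assignments and nondeterministic branching. Karr~\cite{Karr76} computed their strongest
invariant made of affine equations; see~\cite{HZ20} for the corresponding result on formula
equations. M\"uller-Olm and Seidl~\cite{MS04} treated polynomial equations of bounded degree,
also with recursive procedures. Hrushovski, Ouaknine, Pouly and Worrell~\cite{HOPW18} removed
the degree bound for programs without procedures. On the other hand, it is undecidable
whether an affine program has a safe invariant which is a Boolean combination of linear
inequalities~\cite{FLOOPW19}. For programs with linear guards the same holds for convex
polyhedra~\cite{Mon26}.

In these positive results the admissible invariants are closed under arbitrary
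intersections. A least one therefore exists for general reasons, which are captured by the
abstract fixed-point theorem conjectured in~\cite{HK21} and proved in~\cite{HK25}. Nothing of
the kind holds for first-order formulas. In the field $\Com$, for example, the set $\Nat$ has
no least definable superset. Yet equations alone are a weak assertion language. They
cannot even show that a variable which starts at $1$ and is repeatedly doubled never
becomes $0$.

In this paper we remove all restrictions on the shape of the solution. We consider
\emph{multi-affine} Horn formula equations in the language of rings. Their recursive atoms
are unguarded and each of them enters the head affinely; everything outside the recursion is
arbitrary. Our main result, Theorem~\ref{thm.main}, states that over an algebraically closed
field the definite clauses of such an equation have a \emph{least first-order solution}, and
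that it can be computed. It has the following consequences.
\begin{enumerate}
\item Solvability of multi-affine equations is decidable in the theory of algebraically closed
fields, with or without a fixed characteristic. For quantifier-free constraints it is also
decidable in the theory of fields.
\item Over $\Com$, every affine program, with or without recursive procedures, has a computable
strongest first-order inductive invariant or summary. It is thus decidable whether the program
has a first-order correctness proof, while it is undecidable whether it is correct.
\item In positive characteristic the least first-order solution is equivalent to the FO[LFP]
solution of~\cite{HK21}.
\end{enumerate}
We also show that, in characteristic zero, neither of the two restrictions on recursion can be
dropped. We do not obtain a complexity bound.

The proof studies the monoid of those linear maps which preserve \emph{every} definable
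solution. We do not know beforehand that this monoid is definable, but its maximal subgroups
are algebraic groups. Finitely many of these groups suffice to shorten every long branch of
a derivation without changing the derived value. Derivations of bounded height can then be
described by a first-order formula.

Section~\ref{sec.feq} introduces multi-affine formula equations. In Section~\ref{sec.exist} we
prove that least definable solutions exist, and in Section~\ref{sec.fpthm} we compute them and
obtain the fixed-point theorem. Section~\ref{sec.app} contains the applications to program
verification and Section~\ref{sec.limits} the undecidability results.

\section{Horn formula equations over fields}\label{sec.feq}

We work in the language $\{0,1,+,-,\cdot\}$ and follow the terminology of~\cite{HK21}.
A \emph{Horn formula equation} is a sentence $\exists X_1\cdots\exists X_n\,\psi$, where $\psi$
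is a finite conjunction of universal closures of clauses of the forms
\[
\varphi\land X_{i_1}(\tup{t_1})\land\cdots\land X_{i_m}(\tup{t_m})\impl X_j(\tup{s})
\qquad\text{and}\qquad
\varphi\land X_{i_1}(\tup{t_1})\land\cdots\land X_{i_m}(\tup{t_m})\impl\bot .
\]
Here $m\ge0$, and the \emph{constraint} $\varphi$ is a first-order formula without predicate
variables. Clauses of the first form are \emph{definite} and those of the second are
\emph{end clauses}. The equation is \emph{linear} if always $m\le 1$. A tuple of relations is
\emph{inductive} if it satisfies the definite clauses. By~\cite{HK21}, a tuple $\tup{\mu}$ of
FO[LFP]-formulas defines the least inductive tuple in every structure.

Let $T$ be a theory. The equation is \emph{valid} in $T$ if it is true in all models of $T$. It
is \emph{solvable} in $T$ if $T\models\psi\subst{X}{\chi}$ for some first-order formulas
$\tup{\chi}$, which are then called a \emph{solution}.

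We say that $X_j$ depends on $X_i$ if $X_i$ occurs in the body of a clause with head $X_j$.
The strongly connected components of this relation are the \emph{components} of the equation.
An atom in the body of a definite clause is \emph{recursive} if its predicate variable lies in
the same component as that of the head.

\begin{definition}\label{def.ma}
A Horn formula equation is \emph{multi-affine} if each of its definite clauses has the form
\begin{equation}\label{eq.ma}
\varphi(\tup{y})\land\alpha(\tup{y})\land X_{i_1}(\tup{x_1})\land\cdots\land X_{i_m}(\tup{x_m})
\impl X_j(\tup{s}(\tup{x_1},\ldots,\tup{x_m},\tup{y})),
\end{equation}
where $\alpha$ is the conjunction of the non-recursive atoms, the other $m\geq 0$ atoms of the
body are recursive, and
\begin{enumerate}
\item $\tup{x_1},\ldots,\tup{x_m},\tup{y}$ consist of pairwise distinct variables, and only
those in $\tup{y}$ occur freely in $\varphi\land\alpha$,
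\item every polynomial in $\tup{s}$ has total degree at most $1$ in each of the tuples
$\tup{x_1},\ldots,\tup{x_m}$ separately.
\end{enumerate}
There is no condition on the end clauses.
\end{definition}

We write $\ACF$ for the theory of algebraically closed fields and $\ACF_p$ for its completion
in characteristic $p$, where $p$ is $0$ or a prime. These theories have effective quantifier
elimination~\cite{Marker02}. Let $K$ be an algebraically closed field. \emph{Definable} will
mean first-order definable in $K$ with parameters. The definable sets are thus the
constructible sets of algebraic geometry, and a definable subset of $K$ is finite or cofinite.
Topological terms refer to the Zariski topology, and $\cl$ denotes closure. A definable set
contains a dense open subset of its closure. The following standard fact,
cf.~\cite[\S7.4]{Hum75}, is responsible for the gap between validity and solvability.

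\begin{lemma}\label{lem.group}
Let $\Gamma$ be a linear algebraic group over $K$.
\begin{enumerate}
\item If $Y\subseteq\Gamma$ is definable and dense, then $YY=\Gamma$.
\item Every non-empty definable subsemigroup $S$ of $\Gamma$ is a closed subgroup.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1., let $g\in\Gamma$. Both $Y$ and $gY^{-1}$ contain dense open sets, so they meet.
For 2., note that $S'=\cl S$ is a semigroup. For $g\in S'$ the descending chain of closed sets
$g^nS'$ becomes stationary, so $gS'=S'$. Hence $S'$ is a group, and $S'=SS\subseteq S$ by 1.
\end{proof}

\begin{example}\label{ex.frac}
The following multi-affine clauses describe unreduced sums of copies of the fraction $1/2$:
\[
X(1,2),\qquad X(u,v)\land X(u',v')\impl X(uv'+u'v,\,vv').
\]
In $\Com$ the formula $\mu$ defines $\{(n2^{n-1},2^n)\mid n\ge1\}$. This set is dense in
$\Com^2$, so no non-trivial polynomial equation is invariant. The operation in the head makes
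$\{(u,v)\mid v\neq0\}$ an algebraic group. By Lemma~\ref{lem.group} this group is the least
definable inductive relation. So, in $\ACF_0$, adding the end clause $X(u,0)\impl\bot$ gives a
solvable equation. Adding $X(0,v)\impl\bot$ gives one which is valid but unsolvable.
\end{example}

In general the operations are neither associative nor invertible, and the relevant groups
have to be found first.

\section{Least definable invariants}\label{sec.exist}

In this section $K$ is any algebraically closed field and $V=K^d$. We work with a homogeneous
form of the clauses~(\ref{eq.ma}); the translation is given in the proof of
Theorem~\ref{thm.main}.

\begin{definition}
A \emph{multilinear system} $\calF$ on $V$ consists of finitely many definable sets
$\calF_0,\ldots,\calF_\ell$, where $\calF_0\subseteq V$ and $\calF_m$ is a set of $m$-linear
maps $V^m\to V$, identified with their tuples of coefficients. A set $D\subseteq V$ is an
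\emph{invariant} if $\calF_0\subseteq D$ and $f(D^m)\subseteq D$ for all $m\geq1$ and
$f\in\calF_m$.

For $C\subseteq V$ let $\Ctx(C)\subseteq\End(V)$ be the set of all maps
\[
v\mapsto f(c_1,\ldots,c_{i-1},v,c_{i+1},\ldots,c_m)
\qquad(f\in\calF_m,\ 1\le i\le m,\ c_j\in C).
\]
A pair $(C,M)$ is \emph{admissible} if $C\subseteq V$, $M$ is a submonoid of $\End(V)$, and
\[
\calF_0\subseteq C,\qquad MC\subseteq C,\qquad \Ctx(C)\subseteq M .
\]
\end{definition}

If $(C,M)$ is admissible, then $C$ is an invariant. Conversely, an invariant $D$ forms an
admissible pair with $\Stab(D)=\{a\in\End(V)\mid aD\subseteq D\}$, and this monoid is definable
if $D$ is. Admissible pairs are closed under componentwise intersection.

For an idempotent $e\in\End(V)$ let
\[
\GL_e=\{a\in\End(V)\mid a=eae\text{ and }\rk a=\rk e\}.
\]
This is an algebraic group with identity $e$. It is isomorphic to $\GL(eV)$ and open in
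$e\End(V)e$.

\begin{definition}
A monoid $M\subseteq\End(V)$ is \emph{group-closed} if, for every idempotent $e\in\End(V)$, the
set $M_e=M\cap\GL_e$ is empty or a closed subgroup of $\GL_e$.
\end{definition}

By Lemma~\ref{lem.group} every definable monoid is group-closed. Unlike definability, this
property is preserved by arbitrary intersections.

Call a triple $(a,b,c)$ of endomorphisms \emph{stable of rank $r$} if
$\rk a=\rk c=\rk (abc)^2=r$. In this case also $\rk abc=r$. The next lemma is a variant of the
factorisation lemmas of Jacob and Reutenauer~\cite{Jac80,Reu80}.

\begin{lemma}\label{lem.stable}
There is a number $N$, depending only on $d$, such that for all $m_1,\ldots,m_N\in\End(V)$
there are $0\le i<j<k<l\le N$ with $k\ge j+2$ for which
$(m_{i+1}\cdots m_j,\ m_{j+1}\cdots m_k,\ m_{k+1}\cdots m_l)$ is stable.
\end{lemma}
\begin{proof}
Let $n=2^d+1$ and $N=(4n)^{d+1}$. By the rank of a block of consecutive factors we mean the rank
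of its product. Cut the sequence into $4n$ parts of equal length. If one of them has larger rank
than the whole, repeat with that part. This happens at most $d$ times. We arrive at a block
of some rank $r$ whose $4n$ non-empty parts all have rank $r$. Every product of consecutive
parts then has rank $r$.

Multiply the parts in groups of four to obtain $w_1,\ldots,w_n$. The exterior power
$\Lambda^rw_s$ has rank one, say $\Lambda^rw_s=\lambda_s(\cdot)\,u_s$ with a vector $u_s\ne0$ and
a linear form $\lambda_s$. Since $\rk w_sw_{s+1}=r$, we have $\lambda_s(u_{s+1})\neq0$. As
$n>\dim\Lambda^rV$, some $u_{t+1}$ lies in the span of $u_1,\ldots,u_t$. Hence
$\lambda_t(u_s)\neq0$ for some $s\le t$. For $w=w_s\cdots w_t$ the map $\Lambda^rw$ is a
non-zero multiple of $\lambda_t(\cdot)\,u_s$. So its square is non-zero, and $\rk w^2=r$. Now let
$a$ be the first part of $w$, let $c$ be its last part, and let $b$ be the product of the parts
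in between, of which there are at least two.
\end{proof}

The following lemma is the key step. It says that the middle factor of a stable triple can be
taken from one fixed definable set, although $M$ need not be definable or finitely generated.

\begin{lemma}\label{lem.shortcut}
Let $M$ be group-closed. There is a set $H\subseteq M$ which is a finite union of sets of the form
$s'M_e\,t'$, with $s',t',e\in M$ and $e$ idempotent, such that $abc\in aHc$ for every stable
triple $(a,b,c)\in M^3$.
\end{lemma}
\begin{proof}
It suffices to treat the stable triples of one rank $r$. For every tuple
$\tau=(e,s,s',t',t)\in M^5$ in which $e$ is an idempotent of rank $r$, consider the open set
\[
U_\tau=\{(a,c)\in\End(V)^2\mid esas'e\in\GL_e\text{ and }et'cte\in\GL_e\}.
\]
Let $(a,b,c)\in M^3$ be stable of rank $r$ and let $w=abc$. Since $\rk w^2=\rk w$, there is a
projection $e$ onto the image of $w$ along its kernel, and $w\in M_e$. So $M_e$ is a group and
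$e\in M$. Thus $(a,c)\in U_\tau$ for $\tau=(e,1,bc,ab,1)$. The Zariski topology is Noetherian, so
finitely many of the $U_\tau$ have the same union as all of them. Let $H$ be the union of the
sets $s'M_e\,t'$ over these finitely many $\tau$.

Now let $(a,b,c)\in M^3$ be stable of rank $r$, and choose one of these $\tau$ with
$(a,c)\in U_\tau$. The maps $a$, $c$, $abc$, $as'e$ and $et'c$ all have rank $r$. Hence $as'e$
maps $eV$ isomorphically onto the image of $a$, which is the image of $abc$. Likewise $et'c$ maps
$V$ onto $eV$, and its kernel is that of $c$, which is that of $abc$. So there is a $g\in\GL_e$
with
\[
(as'e)\,g\,(et'c)=abc .
\]
Multiplying by $es$ on the left and by $te$ on the right gives
\[
(esas'e)\,g\,(et'cte)=es\,abc\,te .
\]
The left side lies in $\GL_e$ and the right side in $M$, so both lie in the group $M_e$. So do
the two bracketed factors. Therefore $g\in M_e$ and $abc=a(s'gt')c\in aHc$.
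\end{proof}

For $H\subseteq\End(V)$, an \emph{$H$-term} is a finite ordered tree in which every node with $m$
children is labelled by an element of $\calF_m$ or, if $m=1$, of $\calF_1\cup H$. It has an
obvious \emph{value} in $V$. Its \emph{height} is the largest number of edges on a branch.

\begin{lemma}\label{lem.height}
Let $(C,M)$ be admissible with $M$ group-closed, and let $N$ and $H$ be as in
Lemmas~\ref{lem.stable} and~\ref{lem.shortcut}. Then the values of the $H$-terms of height less
than $N$ form a definable invariant $D\subseteq C$.
\end{lemma}
\begin{proof}
Since $H$ and the $\calF_m$ are definable, so is $D$. The values of all $H$-terms form an
invariant, and they lie in $C$ because $C$ is an invariant with $HC\subseteq C$. It remains to show
that an $H$-term with the least number of nodes among those of the same value has height less
than $N$.

Suppose that such a term has a path $v_0,\ldots,v_N$ descending from the root. Let $m_i$ be the
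linear map obtained from the label of $v_{i-1}$ by fixing the values of all children other than
$v_i$. Then $m_i\in\Ctx(C)\cup H\subseteq M$. Take $i<j<k<l$ and the stable triple $(a,b,c)$ given
by Lemma~\ref{lem.stable}, and take $h\in H$ with $abc=ahc$. Replace the subterm at $v_j$ by $h$
applied to the subterm at $v_k$. As $k\ge j+2$, this removes at least two nodes and adds one.
If $x$ is the value at $v_l$, then the value at $v_i$ was $abcx$ and is now $ahcx$. So the value of
the term is unchanged, which contradicts minimality.
\end{proof}

\begin{theorem}\label{thm.exist}
Every multilinear system over an algebraically closed field has a least definable invariant.
\end{theorem}
\begin{proof}
Let $(C,M)$ be the intersection of the pairs $(D,\Stab(D))$ over all definable invariants $D$.
This pair is admissible and $M$ is group-closed. By Lemma~\ref{lem.height}, $C$ contains a
definable invariant, which must then be equal to $C$.
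\end{proof}

\section{The fixed-point theorem}\label{sec.fpthm}

The proof of Theorem~\ref{thm.exist} does not tell us how to find the groups $M_e$. We now
approximate them from below. Let $K$ be the algebraic closure of the prime field of
characteristic $p$. Definable sets are given by formulas with parameters from the computable
field $K$, and first-order statements about them are decidable. We use three classical results.
\begin{enumerate}
\item[(F1)] From finitely many matrices in $\GL_n(K)$ one can compute the closure in $\GL_n(K)$ of
the group which they generate. For $p=0$ this is due to Derksen, Jeandel and
Koiran~\cite{DJK05}. For $p>0$ the group is finite.
\item[(F2)] A closed normal subgroup of a linear algebraic group is the kernel of a morphism of
algebraic groups into some $\GL_n(K)$~\cite[\S11.5]{Hum75}.
\item[(F3)] If $k$ is a finite extension of the prime field, then the finite subgroups of
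$\GL_n(k)$ have bounded order. For $p=0$ this is Minkowski's theorem applied to
$\GL_{n[k:\Rat]}(\Rat)$, see~\cite{Serre07}. For $p>0$ it is trivial.
\end{enumerate}

Fix a computable sequence $(e_n,E_n)_{n\in\Nat}$ which lists, infinitely often each, all pairs of an
idempotent $e\in\End(V)$ and a non-empty finite set $E\subseteq\GL_e$. Let $\Gamma_n$ be the
closure in $\GL_{e_n}$ of the group generated by $E_n$.

\begin{definition}
For a multilinear system $\calF$ let $C^{(0)}=\calF_0$, $M^{(0)}=\{1\}$, and
\begin{align*}
C^{(n+1)}&=M^{(n)}C^{(n)},\\
M^{(n+1)}&=M^{(n)}M^{(n)}\ \cup\ \Ctx(C^{(n)})\ \cup\
\begin{cases}\Gamma_n&\text{if }E_n\subseteq M^{(n)},\\ \emptyset&\text{otherwise.}\end{cases}
\end{align*}
Let $C=\bigcup_nC^{(n)}$ and $M=\bigcup_nM^{(n)}$. A set is \emph{bounded} if it is contained in
some $C^{(n)}$ or $M^{(n)}$.
\end{definition}

These are computable increasing sequences of definable sets, and $(C,M)$ is admissible. Finite
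unions and products of bounded sets are bounded, and $\Ctx$ preserves boundedness. By
Lemma~\ref{lem.group}, a definable monoid which contains $E_n$ contains $\Gamma_n$. Hence
induction on $n$ shows:
\begin{equation}\label{eq.sound}
\text{if $(C',M')$ is admissible and $C',M'$ are definable, then $C\subseteq C'$ and
$M\subseteq M'$.}
\end{equation}
An increasing union of algebraic groups need not be algebraic, as the group of all roots of
unity shows. We have to exclude this behaviour in $M$.

\begin{lemma}\label{lem.bounded}
The monoid $M$ is group-closed, and every $M_e$ is bounded.
\end{lemma}
\begin{proof}
Let $G=M_e$ be non-empty. For every non-empty finite $E\subseteq G$, the closure in $\GL_e$ of the
group generated by $E$ is added at some stage, so it is a bounded subset of $G$. In particular $G$
is a group and $e\in M$.

\emph{The connected part.} Among the bounded, definable, irreducible subsets of $G$ which
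contain $e$, choose one of maximal dimension, say $Y$. Let $G_1$ be its closure in $\GL_e$. If $Z$ is
any such subset, then so is $YZ\supseteq Y\cup Z$. By maximality $YZ$ also has closure $G_1$, and
so $Z\subseteq G_1$. Taking $Z=Y$ gives $YY\subseteq G_1$. Hence $G_1$ is a semigroup, and by
Lemma~\ref{lem.group} it is a group equal to $YY$. So $G_1$ is a bounded subgroup of $G$. Taking
$Z=gG_1g^{-1}$ with $g\in G$ shows that it is normal in $G$. By translation we obtain:
\begin{equation}\label{eq.coset}
\text{every bounded, definable, irreducible subset of $G$ lies in one coset of $G_1$.}
\end{equation}
The closure of a finitely generated subgroup of $G$ is bounded and has finitely many irreducible
components. So~(\ref{eq.coset}) shows that every finitely generated subgroup of $G/G_1$ is finite.

\emph{A dense subset.} Let $A$ be the set of values of $\emptyset$-terms, and let $B$ be the monoid
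generated by $\Ctx(A)$. Then $(A,B)$ is admissible and $B\subseteq M$. By continuity
$(\cl A,\cl B)$ is admissible too, so $M\subseteq\cl B$ by~(\ref{eq.sound}). Put
$P=eBe\cap\GL_e\subseteq G$. Every $g\in G$ satisfies $g=ege\in\cl(eBe)$. Since $\GL_e$ is open in
$e\End(V)e$, it follows that $P$ is dense in $G$.

\emph{Finite index.} The normaliser of $G_1$ is closed, so $G_1$ is normal in the closure $G'$ of
$G$ in $\GL_e$. By (F2) it is the kernel of a morphism $\rho\colon G'\to\GL_n(K)$. Write each
$\calF_m$ as a finite union of irreducible definable sets, called pieces. Let $k$ be a finite
extension of the prime field over which the pieces, $e$, $G'$ and $\rho$ are defined.

An element of $B$ is obtained by evaluating a finite expression in elements of the $\calF_m$.
Fix the shape of this expression, and let each occurrence of such an element range independently
over a piece which contains it. This gives a set $W\subseteq B$ which is the image of a product of
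pieces under a polynomial map with integer coefficients. So $W$ is definable, irreducible and stable
under $\mathrm{Aut}(K/k)$. It is bounded because the shape is fixed. The set $Z=eWe\cap\GL_e$ is
open in $eWe$, so, if non-empty, it has the same four properties. These sets $Z$ cover $P$.

By~(\ref{eq.coset}), $\rho$ is constant on each $Z$. For $z\in Z$ and
$\sigma\in\mathrm{Aut}(K/k)$ we thus have $\sigma(\rho(z))=\rho(\sigma(z))=\rho(z)$. As $k$ is
perfect, $\rho(P)\subseteq\GL_n(k)$. Every finite subset of $\rho(P)$ generates a finite group, so
$\rho(P)$ is finite by (F3). Hence $P$ is contained in a finite union of cosets $gG_1$ with
$g\in G$. This union is closed in $\GL_e$, bounded, and contained in $G$. Since $P$ is dense in $G$,
it is equal to $G$.
\end{proof}

\begin{lemma}\label{lem.compute}
The least definable invariant of a multilinear system over $K$ is computable. If $p>0$, there is an
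$h$ such that it consists of the values of the $\emptyset$-terms of height at most $h$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.bounded} we may apply Lemma~\ref{lem.height} to $(C,M)$, and the set $H$ is
bounded. By induction on the height, the resulting definable invariant $D$ is bounded, say
$D\subseteq C^{(n)}$. By~(\ref{eq.sound}), $C$ is contained in every definable invariant. So
$C^{(n)}=D$. The algorithm therefore computes $C^{(0)},C^{(1)},\ldots$ until one of these sets is an
invariant, and that set is the least definable one.

If $p>0$, then $\Gamma_n$ is finite and consists of products of elements of $E_n$. By induction on
$n$ there is then an $h_n$ with the following property, where $A_n$ is the set of values of
$\emptyset$-terms of height at most $h_n$: we have $C^{(n)}\subseteq A_n$, and every element of
$M^{(n)}$ is a product of at most $h_n$ elements of $\Ctx(A_n)$. Since every invariant contains
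$A_n$, the second claim follows.
\end{proof}

\begin{theorem}[First-order fixed-point theorem]\label{thm.main}
Given a multi-affine Horn formula equation $\exists\tup{X}\,\psi$ and a number $p$ which is $0$ or a
prime, one can compute quantifier-free formulas $\tup{\delta}$, without parameters, such that:
\begin{enumerate}
\item In every model of $\ACF_p$, the tuple $\tup{\delta}$ is inductive and is contained in every
inductive tuple of definable relations.
\item The equation is solvable in $\ACF_p$ iff $\ACF_p\models\psi\subst{X}{\delta}$.
\item If $p>0$, then $\tup{\delta}$ and $\tup{\mu}$ are equivalent in every model of $\ACF_p$. So the
equation is solvable in $\ACF_p$ iff it is valid in $\ACF_p$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first compute the least inductive tuple of definable relations over $K$. We treat the components
one at a time, each after those on which it depends. In the clauses~(\ref{eq.ma}) of the current
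component, replace the predicate variables in $\alpha$ by the relations already computed. Every
inductive tuple of definable relations contains these, so it satisfies the new clauses. It thus
suffices to find the least definable relations which satisfy the new clauses.

Let $k_j$ be the arity of $X_j$, and let $V=\bigoplus_jK^{k_j+1}$, where $X_j$ ranges over the
component. Let $\iota_j(\tup{a})$ be the vector $(\tup{a},1)$ in the $j$-th summand. Consider a
clause~(\ref{eq.ma}) and a tuple $\tup{b}$ which satisfies $\varphi\land\alpha$. Homogenising the head
in each $\tup{x_i}$ gives an $m$-linear map $f\colon V^m\to V$ with
\[
f(\iota_{i_1}(\tup{a_1}),\ldots,\iota_{i_m}(\tup{a_m}))
=\iota_j(\tup{s}(\tup{a_1},\ldots,\tup{a_m},\tup{b})),
\]
which vanishes whenever some argument lies in a summand other than the one displayed. The
coefficients of $f$ are polynomials in $\tup{b}$. So these maps, with the vector $0$ added to
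$\calF_0$, form a multilinear system. If $\tup{R}$ satisfies the new clauses, then
$\{0\}\cup\bigcup_j\iota_j(R_j)$ is an invariant. If $D$ is an invariant, then the relations
$\iota_j^{-1}(D)$ satisfy the new clauses. Hence the least definable invariant, computed by
Lemma~\ref{lem.compute}, yields the required relations.

The resulting tuple is unique, so it is stable under all automorphisms of $K$. Suppose that its
$j$-th relation is given by $\chi(\tup{x},\tup{c})$. The finite set of conjugates of $\tup{c}$ is
defined by a formula $\theta(\tup{z})$ without parameters. We obtain $\delta_j$ by eliminating the
quantifiers from $\exists\tup{z}\,(\theta(\tup{z})\land\chi(\tup{x},\tup{z}))$.

For 1., note that the inductivity of $\tup{\delta}$ is expressed by a first-order sentence. For fixed
formulas $\tup{\chi}(\tup{x},\tup{z})$, so is the statement that $\tup{\chi}$ contains $\tup{\delta}$ for
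all $\tup{z}$ for which $\tup{\chi}$ is inductive. These sentences hold in $K$, and $\ACF_p$ is
complete. Statement 2.\ follows from 1.\ because predicate variables occur only negatively in end
clauses.

For 3., observe that the value of an $\emptyset$-term of height at most $h$ is $0$ or a vector
$\iota_j(\tup{a})$ such that $X_j(\tup{a})$ is derived from the new clauses in at most $h+1$ rounds.
By Lemma~\ref{lem.compute}, on each component $\tup{\delta}$ therefore equals a finite stage of the
fixed-point iteration of the new clauses. This is again a first-order sentence, so it holds in all
models of $\ACF_p$. Induction over the components gives $\delta_j\impl\mu_j$ for all $j$. The converse
holds because $\tup{\delta}$ is inductive.
\end{proof}

The last coordinate of $\iota_j$ can be accompanied by further monomials. Give each argument
position a positive integer weight, and require only that each polynomial of $\tup{s}$ have, in each
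$\tup{x_i}$, weighted degree at most the weight of its own position. The same proof then applies,
with $\iota_j$ listing all monomials whose weighted degree is at most the largest weight. This
covers clauses such as $X(u,v)\impl X(u+1,v+u^2)$.

\begin{corollary}\label{cor.dec}
Solvability of multi-affine Horn formula equations is decidable in each $\ACF_p$ and in $\ACF$. For
equations with quantifier-free constraints it is also decidable in the theory of fields of
characteristic $p$ and in the theory of fields. In all these cases a solvable equation has a
computable quantifier-free solution.
\end{corollary}
\begin{proof}
For $\ACF_p$ this is Theorem~\ref{thm.main}. A solution in $\ACF$ is a solution in every $\ACF_p$. So
we first decide solvability in $\ACF_0$. If there is a solution, proof search yields a finite set of
primes outside which it is also a solution in $\ACF_p$. We decide solvability for each prime in this
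set. If all answers are positive, a quantifier-free case distinction on the characteristic combines the
solutions into one for $\ACF$.

A solution in the theory of fields is one in $\ACF$. Conversely, let $\tup{\chi}$ be a quantifier-free
solution in $\ACF$. If the constraints are quantifier-free, then $\psi\subst{X}{\chi}$ is universal.
It holds in the algebraic closure of any field and hence in the field itself. The same argument works
in a fixed characteristic.
\end{proof}

\section{Applications to program verification}\label{sec.app}

Throughout this section $T$ is one of the theories in Corollary~\ref{cor.dec}. For the theories of
fields we assume that the formulas in the program and in its specification are quantifier-free. The
assertions used in a proof are never restricted.

A \emph{flowchart} over the variables $\tup{x}$ is a finite directed graph with an entry and an exit
whose edges carry first-order formulas $\varphi(\tup{x},\tup{x}')$. It has \emph{affine loops} if every
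edge on a cycle is an affine assignment $\tup{x}:=\tup{t}(\tup{x})$ or a nondeterministic assignment
$x_i:=\,?$. The other edges may carry arbitrary tests and polynomial assignments. A \emph{first-order
proof} in $T$ for a precondition $\eta$ and a postcondition $\zeta$ assigns a formula to each vertex, as
in the method of inductive assertions. In other words, it is a solution in $T$ of the clauses
\[
\eta(\tup{x})\impl X_{\mathrm{entry}}(\tup{x}),\qquad
\varphi(\tup{x},\tup{x}')\land X_u(\tup{x})\impl X_v(\tup{x}'),\qquad
\neg\zeta(\tup{x})\land X_{\mathrm{exit}}(\tup{x})\impl\bot,
\]
with one clause of the second kind for each edge from $u$ to $v$.

\begin{corollary}\label{cor.flow}
It is decidable whether a specification of a flowchart with affine loops has a first-order proof
in $T$. For $T=\ACF_p$, the flowchart has a computable strongest first-order inductive invariant for
each precondition.
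\end{corollary}
\begin{proof}
The body atom of an edge clause is recursive exactly if the edge lies on a cycle. The clause is then
equivalent to $X_u(\tup{x})\impl X_v(\tup{t}(\tup{x},y))$ with affine terms $\tup{t}$. So the equation is
multi-affine.
\end{proof}

A \emph{recursive affine program} consists of finitely many procedures over global variables $\tup{x}$.
Each procedure $P$ chooses nondeterministically among finitely many bodies $c_1;\ldots;c_m$, where each
$c_i$ is an affine assignment, a nondeterministic assignment or a call. The usual verification
condition asks for \emph{summaries} $X_P(\tup{x},\tup{x}')$. For each body it has the clause
\begin{equation}\label{eq.summary}
R_{c_1}(\tup{x_0},\tup{x_1})\land\cdots\land R_{c_m}(\tup{x_{m-1}},\tup{x_m})\impl X_P(\tup{x_0},\tup{x_m}),
\end{equation}
where $R_c$ is $X_Q$ if $c$ calls $Q$, and is the input-output relation of $c$ otherwise. A specification
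$\zeta$ of the main procedure adds the end clause
$\neg\zeta(\tup{x},\tup{x}')\land X_{\mathrm{main}}(\tup{x},\tup{x}')\impl\bot$. The
clauses~(\ref{eq.summary}) need not be multi-affine, since their atoms share variables. We pass to sets of
affine maps, which is how procedures are represented in~\cite{MS04}, and show that no first-order proof is
lost.

\begin{corollary}\label{cor.rec}
It is decidable whether the verification condition of a recursive affine program is solvable in $T$. For
$T=\ACF_p$, the program has computable strongest first-order summaries.
\end{corollary}
\begin{proof}
Introduce predicate variables $Y_P$ whose arguments are the coefficients of an affine map $f$. Let $S_c$ be
$Y_Q$ if $c$ calls $Q$. Otherwise let $S_c$ be a quantifier-free definition of the set of affine maps which
$c$ can perform; for $x_i:=\,?$ these are the maps $x_i:=a$ with arbitrary $a$. The clauses
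\[
S_{c_1}(f_1)\land\cdots\land S_{c_m}(f_m)\impl Y_P(f_m\circ\cdots\circ f_1),\qquad
\neg\zeta(\tup{x},f(\tup{x}))\land Y_{\mathrm{main}}(f)\impl\bot
\]
form a multi-affine equation. Consider the monotone translations
\[
X_P^*(f)\equiv\forall\tup{x}\,X_P(\tup{x},f(\tup{x})),\qquad
Y_P^\circ(\tup{x},\tup{x}')\equiv\exists f\,(Y_P(f)\land\tup{x}'=f(\tup{x})).
\]
By putting $\tup{x_i}=f_i(\tup{x_{i-1}})$ one sees that each maps inductive tuples of one equation to inductive
tuples of the other. Each also preserves the end clause. So one equation is solvable in $T$ iff the other is.
Moreover $(X_P^*)^\circ$ implies $X_P$. Hence, for $\tup{\delta}$ as in Theorem~\ref{thm.main}, the formulas
$\delta_P^\circ$ are the least definable summaries.
\end{proof}

By continuity, the Zariski closures of the least inductive relations $Y_P$ are inductive. So the summaries
$\delta_P^\circ$ imply all polynomial equations which hold between the input and the output of $P$. They can
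prove strictly more than these equations, for instance the absence of a division by zero as in
Example~\ref{ex.frac}.

\section{Limits of the fixed-point theorem}\label{sec.limits}

We now show that solvability cannot be replaced by validity in Corollary~\ref{cor.dec}, and that both
conditions of Definition~\ref{def.ma} are needed. The third reduction adapts the encoding of reset counters
which is used in~\cite{HOPW18} to show that polynomial invariants of polynomial programs are not computable.

\begin{theorem}\label{thm.undec}
The following problems are undecidable for $\ACF_0$:
\begin{enumerate}
\item validity of linear multi-affine Horn formula equations,
\item solvability of linear Horn formula equations in which all terms are affine and all non-trivial
constraints have the form $x=0$ or $x=1$,
\item solvability of Horn formula equations which satisfy Definition~\ref{def.ma} with degree $2$ in place of
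degree $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1., let $A_1,\ldots,A_n$ be integer $3\times3$ matrices, let $I$ be the identity, and let $U$ be a matrix of
variables. The clauses $X(I)$, $X(U)\impl X(A_iU)$ and $X(0)\impl\bot$ form a valid equation iff no product of the
$A_i$ is zero. This is undecidable~\cite{Pat70}.

For 2., consider deterministic two-counter machines started with both counters zero. Those which halt and accept
cannot be separated by an algorithm from those which halt and reject. Take the clauses
$X_{\mathrm{start}}(0,0)$ and $X_{\mathrm{reject}}(x,y)\impl\bot$. For a state $q$ which increments $x$ and goes to
$q'$, take $X_q(x,y)\impl X_{q'}(x+1,y)$. For a state $q$ which goes to $q'$ if $x=0$, and otherwise decrements $x$ and
goes to $q''$, take
\begin{align*}
x=0\land X_q(x,y)&\impl X_{q'}(x,y), & X_q(x,y)&\impl Y_q(x,y,0),\\
z=1\land Y_q(x,y,z)&\impl X_{q''}(x-1,y), & Y_q(x,y,z)&\impl Y_q(x,y,z+x).
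\end{align*}
The counter $y$ is treated symmetrically. If the machine accepts, let $X_q$ be the finite set of counter values
visited in state $q$, and let $Y_q(x,y,z)$ be $X_q(x,y)\land(x\neq0\lor z=0)$. This is a solution. Conversely,
consider any solution and a pair $(x,y)\in X_q$ with $x\ne0$. The set $\{z\mid Y_q(x,y,z)\}$ is infinite, hence
cofinite. Its finite complement is closed under subtracting $x$, so it is empty, and $Y_q(x,y,1)$ holds. By
induction every solution contains all visited configurations. So there is none if the machine rejects.

For 3., consider nondeterministic machines with finitely many counters over $\Nat$, initially zero. A transition
increments a counter, resets it to zero, or decrements it; a decrement is blocked at zero. It is undecidable whether
such a machine has only finitely many reachable configurations~\cite{DFS98}. We represent the counter values
$\tup{c}$ by the line spanned by $(\tup{c},1)$. Take the clause $X_{\mathrm{start}}(\tup{0},z)$. For a transition
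from $q$ to $q'$ on counter $i$ take $X_q(\tup{x},z)\impl X_{q'}(\tup{s})$, where $\tup{s}$ is, respectively,
\[
(\tup{x}+z\mathbf{e}_i,\ z),\qquad(\tup{x}-x_i\mathbf{e}_i,\ z),\qquad
(x_i(\tup{x}-z\mathbf{e}_i),\ x_iz),
\]
and $\mathbf{e}_i$ is the $i$-th unit vector. A blocked decrement leads to the origin. Over $\Com$ every other
transition maps the line of a configuration onto the line of its successor. For every $q$ add the end clause
\[
\textstyle\sum_ix_i+\sum_ix_i'=-1\land X_q(\tup{x},1)\land X_q(\tup{x}',1)\impl\bot .
\]
If finitely many configurations are reachable, then their lines and the origin form a solution. Otherwise, in
every inductive tuple of definable relations some set $\{\sum_ix_i\mid X_q(\tup{x},1)\}$ is infinite, hence
cofinite. It then contains two numbers with sum $-1$, and an end clause fails.
\end{proof}

The solutions in part 2.\ are finite unions of points and lines, and the converse direction uses only that
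definable sets of numbers are finite or cofinite. So for these equations it is also undecidable whether there is
a solution over $\Rat$ by finite unions of affine subspaces. For single affine subspaces this is
decidable~\cite{HZ20}. With quadratic terms, even the existence of a least definable inductive relation can fail.

\begin{example}
Suppose that $D\subseteq\Com^2$ is the least definable relation which satisfies $X(2,2)$ and
$X(u,v)\impl X(v,uv)$. The map $(u,v)\mapsto(v,uv)$ is a bijection of $(\Com^\times)^2\supseteq D$, and it permutes
the finitely many pairs of $n$-th roots of unity. Removing these pairs from $D$ leaves an inductive relation. So
$D$ contains no pair of roots of unity. But $D$ contains the points $(2^{F_n},2^{F_{n+1}})$, where $F_n$ are the
Fibonacci numbers. Since $F_{n+1}/F_n$ has an irrational limit, one monomial of any non-zero polynomial eventually
dominates the others at these points. So $D$ is dense and contains a non-empty open set. Such a set contains a pair
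of roots of unity, a contradiction.
\end{example}

\section{Conclusion}

For multi-affine Horn formula equations over algebraically closed fields, the canonical FO[LFP] solution
of~\cite{HK21} has a computable first-order counterpart. The former characterises validity and the latter
solvability. The construction in Section~\ref{sec.fpthm} also explains the difference between them. It adds just one
rule to ordinary derivation: a definable set which is preserved by some maps in a group $\GL_e$ is preserved by
the algebraic group which they generate. For the equations considered here, this rule accounts for every failure
of first-order assertions to prove a true specification.

The closest earlier work is~\cite{HOPW18}. It computes the Zariski closure of a finitely generated matrix semigroup
by descending through the ranks, and we have taken from it the use of exterior powers and the reduction to the group
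algorithm of~\cite{DJK05}. The analysis of matrix semigroups through their intersections with the groups $\GL_e$ is
classical~\cite{Okn98}, as is the dimension argument at the start of Lemma~\ref{lem.bounded}~\cite[\S7.5]{Hum75}.
Zariski closures for one-counter control are computed in~\cite{ANSW25}. Taking a closure, however, discards exactly
the information that disequations express. What is added here is the exact replacement in
Lemma~\ref{lem.shortcut}, applied to the common stabiliser of all definable invariants. Already for matrix
multiplication it shows that every constructible set of matrices lies in a smallest constructible semigroup.

Two questions remain open. Our termination proof gives no bound on the size of $\tup{\delta}$, so the complexity of
solvability is unknown. We also do not know whether solvability for unguarded affine programs is decidable when the
assertions are first-order formulas of the affine language of~\cite{HK21}, which lacks the multiplication needed to
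define algebraic groups.

\end{document}
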